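# Minimax Optimality of the Algebraic Multilevel Iteration among Deterministic Black-Box Methods

Claude

*Autonomous unpublished manuscript*

**Summary.** The analysis of the algebraic multilevel iteration of Axelsson and Vassilevski uses only the constants $\gamma_k$ in the strengthened C.-B.-S. inequality. We ask whether another method can make better use of these constants. We admit every deterministic method, linear or not and with any fixed or adaptive cycle, which accesses the matrices through matrix-vector products and solves with the pivot blocks and the coarsest matrix. At most $m_k$ vectors may be transferred from level $k-1$ to level $k$. If each $m_k$ is a multiple of $m_{k+1}$ and the dimensions are large compared with the number of products, we determine exactly the smallest energy error that can be guaranteed for all algebraic hierarchies with the given constants. It is attained by the Chebyshev cycle with degrees $m_k/m_{k+1}$. We also find the order of the least work for these methods, a product being charged by the order of its matrix. If $\gamma_k=\gamma$ and the number of unknowns grows fourfold per level up to $N$, a fixed error reduction costs $O(N)$ if and only if $\gamma^2<15/16$, and it costs of order $N\log^{3/2}N$ if $\gamma^2=15/16$.

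*Subject Classifications:* AMS(MOS): 65F10, 65N55, 65Y20.

## 1 Introduction

The algebraic multilevel iteration was introduced by Axelsson and Vassilevski [1] for the stiffness matrices $A^{(1)},\dots,A^{(l)}$ of nested finite element spaces. On each level the pivot block belonging to the new nodes is solved exactly. The Schur complement is approximated by means of a polynomial of degree $\nu$ and the preconditioner of the level below. The convergence proof needs only the constant $\gamma$ in the strengthened Cauchy-Bunyakowski-Schwarz (C.-B.-S.) inequality. With Chebyshev polynomials the condition number stays bounded if $\nu^2(1-\gamma^2)>1$. For uniform refinement in the plane this gives work of optimal order when $\gamma^2<8/9$.

Many variants have followed. They use approximate pivot blocks [2], degrees which vary with the level [15], inner conjugate gradient iterations [3, 7, 13] or momentum [12]. There are indeed reasons to suspect that the original recursion is wasteful. It restarts the inner iteration at every visit and discards all earlier directions. It describes that iteration by just two eigenvalue bounds, and it fixes its coefficients and the order of the visits in advance. A small loss from any of these sources would be compounded over the levels. This suggests the following question, which does not seem to have been considered.

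*Given the C.-B.-S. constants and the number of times we may pass from each level to the next, what is the smallest error that any method can guarantee?*

Let $\gamma_k$ be the constant between levels $k-1$ and $k$, and let $m=(m_2,\dots,m_l)$, where $m_k$ bounds the number of vectors transferred from level $k-1$ to level $k$. Put $s_k=(1-\gamma_k^2)^{1/2}$ and

$$g_k(\tau)=2\operatorname{artanh}\Big(s_k\tanh\frac{\tau}{2}\Big),\qquad 0\le\tau\le\infty, \tag{1.1}$$

$$\Theta_1=\infty,\qquad \Theta_k=m_k\,g_k(\Theta_{k-1}/m_k),\qquad \Theta(m)=\Theta_l. \tag{1.2}$$

We show that, in sufficiently high dimension, no deterministic method based on products and on pivot and coarsest-level solves can guarantee a relative energy error below

$$1/\cosh\Theta(m).$$

When the ratios $m_k/m_{k+1}$ are integers, the cycle of [1], with its Chebyshev intervals chosen level by level, guarantees exactly this error. Hence none of the suspected losses exists in the worst case. In particular, the reduction rates computed in [1] are the best possible for this whole class of methods.

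For one matrix and one preconditioner, the optimality of the Chebyshev iteration is classical; see Nemirovsky and Yudin [11], Chou [5] and Nemirovsky [10], and [6] for recent bounds on randomized algorithms. From [10, 11] we borrow the device of choosing each new direction orthogonal to all vectors used so far. Lumping levels together in a one-level bound restricts one $m_k$ at a time. This indicates the threshold for $\nu$, but not how the levels interact. Problems with several oracles have been studied in optimization, up to constant factors; see Woodworth and Srebro [16] for lower bounds and [8] for algorithms. In the multilevel problem a constant factor per level would already change the exponent of the work.

The new ingredient is a family of matrices on which the losses of all levels occur together and exactly. They describe nested electrical networks whose sections have matched impedances, as in classical filter design [18]. The matching holds however the method moves between the levels, so the network can be built while the method runs. Concavity of $g_k$ then shows that a regular cycle is best.

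The worst case is taken over all matrices satisfying the algebraic hypotheses of [1]. We do not claim that the extremal matrices come from finite element problems, for which additional estimates are available [4, 15, 17].

Section 2 defines the class of methods and recalls the Chebyshev cycle. Section 3 contains the lower bound and the main theorem, together with a counterpart for chains of preconditioners. In Section 4 we derive the consequences for cycle shapes and computational work.

## 2 The Class of Methods and the Chebyshev Cycle

Let $N_1\subset\dots\subset N_l$, $l\ge2$, be sets of nodes, with $n_k=|N_k|$ and $N=n_l$. For $k\ge2$, vectors and matrices on $N_k$ are partitioned according to $N_k\setminus N_{k-1}$ and $N_{k-1}$. We fix numbers $0<\gamma_k<1$ and arbitrary matrices of the form

$$J^{(k)}=\begin{bmatrix}I&J_{12}^{(k)}\\0&I\end{bmatrix}.$$

A *hierarchy* is a sequence of symmetric positive definite matrices $A^{(k)}$ of order $n_k$ such that, for $k=2,\dots,l$,

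$$J^{(k)\top}A^{(k)}J^{(k)}=\begin{bmatrix}A_{11}^{(k)}&\bar A_{12}^{(k)}\\ \bar A_{21}^{(k)}&A^{(k-1)}\end{bmatrix}, \tag{2.1}$$

$$|v_1^\top\bar A_{12}^{(k)}v_2|\le\gamma_k\,(v_1^\top A_{11}^{(k)}v_1)^{1/2}(v_2^\top A^{(k-1)}v_2)^{1/2}\quad\text{for all }v_1,v_2. \tag{2.2}$$

The Schur complement $S^{(k)}=A^{(k)}_{22}-A^{(k)}_{21}(A^{(k)}_{11})^{-1}A^{(k)}_{12}$ coincides with that of the matrix (2.1). Therefore (2.2) gives, in the sense of quadratic forms,

$$s_k^2A^{(k-1)}\le S^{(k)}\le A^{(k-1)}. \tag{2.3}$$

A *problem* is a hierarchy together with a vector $f\ne0$ in $\mathbf R^N$. With $A=A^{(l)}$ and $x^*=A^{-1}f$, the *error* of a vector $x$ is $\|x-x^*\|_A/\|x^*\|_A$.

**Definition 2.1.** A *method* is a deterministic procedure which knows $f$ and all $n_k$, $J^{(k)}$, $\gamma_k$. It learns about the matrices only through calls of two kinds:

- *products* $A^{(k)}v$ on a level $k\ge2$, for any $v\in\mathbf R^{n_k}$;
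- *free calls*, namely solves or multiplications with $A^{(1)}$ or with a pivot block $A_{11}^{(k)}$.

Each call may depend in any way on the preceding answers. After finitely many calls the method returns a vector $x\in\mathbf R^N$.

The *requests* are the arguments of the products and the returned vector, which counts as a request on level $l$. The *number of transfers to level* $k$ is the dimension of the span of the restrictions to $N_{k-1}$ of all requests on levels $\ge k$.

Multiplication by a block of $A^{(k)}$ is a special product. In block factorization and hierarchical basis methods, an iterate on level $k$ is a combination of vectors supported on the new nodes and of iterates handed up from level $k-1$. The number of transfers is then at most the number of times the cycle ascends from level $k-1$ to level $k$. This holds for every cycle shape and every inner or outer Krylov acceleration, with or without recycling of old directions. A Richardson step on all nodes of level $k$ is also allowed. It adds at most one transfer on each of the levels $2,\dots,k$.

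Let $\mathcal M(m,q)$ be the class of methods which, on every problem, make at most $m_k$ transfers to level $k$ for each $k$, and fewer than $q$ products in all. We wish to compute

$$\varepsilon^*(m,q)=\inf_{\mathcal M(m,q)}\ \sup_{\text{problems}}\ \text{error}.$$

The number $q$ serves only to prevent a method from reading off the matrices column by column.

### The Chebyshev Cycle

Let $\nu_2,\dots,\nu_l$ be positive integers, $m_k=\nu_k\nu_{k+1}\cdots\nu_l$, and

$$\theta_2=g_2(\infty),\qquad\theta_k=g_k(\nu_{k-1}\theta_{k-1}),\qquad\alpha_k=\tanh^2(\theta_k/2).$$

Then $\Theta_k=m_k\theta_k$ in (1.2). With the Chebyshev polynomials $T_\nu$, set

$$R_k(t)=T_{\nu_k}\Big(\frac{1+\alpha_k-2t}{1-\alpha_k}\Big),\qquad P_k(t)=\frac{R_k(t)+1}{R_k(0)+1}.$$

Note that $|R_k|\le1$ on $[\alpha_k,1]$ and $R_k(0)=\cosh\nu_k\theta_k$.

Version (ii) of the preconditioner in [1] is defined by $\tilde A^{(1)}=A^{(1)}$ and

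$$M^{(k)}=\begin{bmatrix}A_{11}^{(k)}&0\\A_{21}^{(k)}&\tilde A^{(k-1)}\end{bmatrix}\begin{bmatrix}I&(A_{11}^{(k)})^{-1}A_{12}^{(k)}\\0&I\end{bmatrix}, \tag{2.4}$$

$$(\tilde A^{(k)})^{-1}=\big[I-P_k\big((M^{(k)})^{-1}A^{(k)}\big)\big](A^{(k)})^{-1}. \tag{2.5}$$

By the *Chebyshev cycle* we mean $\nu_l$ steps of the preconditioned Chebyshev iteration on level $l$, that is,

$$x=\big[I-R_l\big((M^{(l)})^{-1}A\big)/R_l(0)\big]A^{-1}f.$$

The following lemma is the estimate of [1, Theorem 3.3], with $\alpha$ allowed to depend on the level.

**Lemma 2.1.** *We have $\alpha_kM^{(k)}\le A^{(k)}\le M^{(k)}$ for $k\ge2$, and the error of the Chebyshev cycle is at most $1/\cosh\Theta(m)$.*

*Proof.* The same triangular congruence takes $M^{(k)}$ to $\operatorname{diag}(A_{11}^{(k)},\tilde A^{(k-1)})$ and $A^{(k)}$ to $\operatorname{diag}(A_{11}^{(k)},S^{(k)})$. It therefore suffices to show

$$\alpha_k\tilde A^{(k-1)}\le S^{(k)}\le\tilde A^{(k-1)}.$$

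For $k=2$ this is (2.3). Suppose it holds for $k$. Since $\tanh^2(\nu_k\theta_k/2)\le1-P_k\le1$ on $[\alpha_k,1]$, we get

$$\tanh^2(\nu_k\theta_k/2)\,\tilde A^{(k)}\le A^{(k)}\le\tilde A^{(k)}.$$

Now (2.3) gives the assertion for $k+1$, because $\alpha_{k+1}=s_{k+1}^2\tanh^2(\nu_k\theta_k/2)$. Finally, the error is at most $1/R_l(0)=1/\cosh\nu_l\theta_l$. □

### Counting the Transfers

By Horner's scheme, (2.5) is applied with $\nu_k$ solves with $M^{(k)}$ and $\nu_k-1$ products with $A^{(k)}$, whose arguments are results of these solves. The same holds for the outer iteration. Hence $M^{(k)}$ is solved $m_k$ times in all. Each solve uses one product with an argument $(v_1,0)$ and one with an argument $(0,v_2)$, where $v_2$ is the second block of its result. So there are fewer than $3m_k$ products on level $k$.

Let $Y_k$ be the span of the results of the solves with $M^{(k)}$. Then $\dim Y_k\le m_k$, and restriction to $N_k$ maps $Y_{k+1}$ into $Y_k$. It follows that every request on a level $\ge k$ agrees on $N_{k-1}$ with an element of $Y_k$. Thus

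$$\text{the Chebyshev cycle belongs to }\mathcal M(m,q)\quad\text{if } q\ge3(m_2+\dots+m_l). \tag{2.6}$$

**Remark 2.1.** In version (i) of [1] one takes $M^{(1)}=A^{(1)}$ and replaces (2.5) by

$$(\tilde A^{(k-1)})^{-1}=\big[I-P_k\big((M^{(k-1)})^{-1}S^{(k)}\big)\big](S^{(k)})^{-1}.$$

The same induction gives $\alpha_kM^{(k-1)}\le S^{(k)}\le M^{(k-1)}$ and $\tanh^2(\nu_k\theta_k/2)M^{(k)}\le A^{(k)}\le M^{(k)}$. With $r$ outer Chebyshev steps, the transfers to level $k$ are bounded by the number $rm_k$ of solves with $M^{(k-1)}$. The error is at most $1/\cosh(r\nu_l\theta_l)=1/\cosh\Theta(rm)$. So the two versions have the same error bound for the same numbers of transfers.

## 3 The Smallest Attainable Error

With $u=\tanh(\tau/2)$ we have $g_k'(\tau)=s_k(1-u^2)/(1-s_k^2u^2)$, which is positive and decreasing. Thus $g_k$ is increasing and concave, with $g_k(0)=0$. Consequently $\mu\,g_k(\tau/\mu)$ is nondecreasing in both $\mu$ and $\tau$. The function $\Theta$, defined by (1.2) for all positive real $m_k$, is therefore nondecreasing in each variable. It is also homogeneous of degree one.

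### Nested Networks

For $0<\tau\le\infty$ let

$$E_\tau(\xi,\eta)=\tfrac12\tanh\tfrac\tau2\,(\xi+\eta)^2+\tfrac12\coth\tfrac\tau2\,(\xi-\eta)^2. \tag{3.1}$$

Then $E_\infty=\xi^2+\eta^2$. For finite $\tau$,

$$E_\tau(\xi,\eta)=(\xi^2+\eta^2)\coth\tau-\frac{2\xi\eta}{\sinh\tau},$$

and this is the minimum of $\int_0^\tau(\phi'^2+\phi^2)$ over all $\phi$ with $\phi(0)=\xi$, $\phi(\tau)=\eta$. Hence, for finite $\tau,\tau'$,

$$\min_\zeta\,\{E_\tau(\xi,\zeta)+E_{\tau'}(\zeta,\eta)\}=E_{\tau+\tau'}(\xi,\eta). \tag{3.2}$$

Comparing the coefficients of $(\xi+\eta)^2$ and $(\xi-\eta)^2$ we also find

$$E_\tau(\xi,\eta)-\tfrac12\gamma_k^2\tanh\tfrac\tau2\,(\xi+\eta)^2=s_kE_{g_k(\tau)}(\xi,\eta). \tag{3.3}$$

It is essential that the factor $s_k$ on the right does not depend on $\tau$.

A *network* consists of an integer $p\ge1$ and, for each $k=2,\dots,l$, a partition of $[0,p]$ into closed intervals, called the *cells* of level $k$. The cells of level 2 are the intervals $[i-1,i]$. Each cell of level $k>2$ is a union of cells of level $k-1$. Cells of different levels are regarded as different, even if they coincide as intervals.

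Let $z_1=1$ and $z_k=s_kz_{k-1}$. For a cell $I$ of level $k$ put $\tau(I)=\infty$ if $k=2$. If $k>2$, put $\tau(I)=\sum\theta(I')$, summed over the cells $I'\subset I$ of level $k-1$. In both cases let

$$\theta(I)=g_k(\tau(I)),\qquad c(I)=\gamma_k\Big(\tfrac12z_{k-1}\tanh\tfrac{\tau(I)}2\Big)^{1/2}.$$

All $\theta(I)$ are finite, and $c(I)$ depends only on the cells of lower level inside $I$. For $\xi=(\xi_0,\dots,\xi_p)$ define

$$F_1(\xi)=\sum_{i=1}^p(\xi_{i-1}^2+\xi_i^2),\qquad F_k(\xi)=F_{k-1}(\xi)-\sum_{I=[a,b]\text{ of level }k}c(I)^2(\xi_a+\xi_b)^2. \tag{3.4}$$

**Lemma 3.1.** a) *We have $F_{k-1}-F_k\le\gamma_k^2F_{k-1}$. In particular, all $F_k$ are positive definite.*

b) *Suppose that there are at most $m_k$ cells of level $k$, for each $k$, and let $\xi^*$ minimize $F_l(\xi)-2\xi_0$. Then*

$$F_l(\xi-\xi^*)\ge F_l(\xi^*)/\cosh^2\Theta(m)\qquad\text{whenever }\xi_p=0.$$

*Proof.* For a cell $I=[a,b]$ of level $k$ and $j\le k$, let $F_j^I$ collect the terms of $F_j$ which belong to intervals contained in $I$. We claim that, with minima taken over $\xi_{a+1},\dots,\xi_{b-1}$,

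$$\min F_{k-1}^I=z_{k-1}E_{\tau(I)}(\xi_a,\xi_b),\qquad\min F_k^I=z_kE_{\theta(I)}(\xi_a,\xi_b). \tag{3.5}$$

The first identity is trivial for $k=2$. For $k>2$ it follows from the second identity on level $k-1$ and (3.2), since neighbouring cells share only an end point. The second identity follows from the first and (3.3), since $F_{k-1}^I-F_k^I$ involves only $\xi_a$ and $\xi_b$.

By (3.1) and (3.5),

$$c(I)^2(\xi_a+\xi_b)^2\le\gamma_k^2z_{k-1}E_{\tau(I)}(\xi_a,\xi_b)\le\gamma_k^2F_{k-1}^I(\xi).$$

Summation over the cells of level $k$ proves a).

For b), let $\vartheta_k$ be the sum of $\theta(I)$ over the cells of level $k$, and let $\mu_k\le m_k$ be their number. Then $\vartheta_2=\mu_2g_2(\infty)$, and Jensen's inequality gives $\vartheta_k\le\mu_kg_k(\vartheta_{k-1}/\mu_k)$ for $k>2$. By monotonicity, $\vartheta:=\vartheta_l\le\Theta(m)$.

By (3.5) and (3.2), the minimum of $F_l$ for given $\xi_0,\xi_p$ is $z_lE_\vartheta(\xi_0,\xi_p)$. This equals $z_l\xi_0^2\coth\vartheta$ if $\xi_p=0$, and its minimum over $\xi_p$ is $z_l\xi_0^2\tanh\vartheta$. Therefore

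$$F_l(\xi^*)=\max_\xi\{2\xi_0-F_l(\xi)\}=\frac{\coth\vartheta}{z_l},\qquad\max_{\xi_p=0}\{2\xi_0-F_l(\xi)\}=\frac{\tanh\vartheta}{z_l}.$$

Since $F_l(\xi-\xi^*)=F_l(\xi^*)-\{2\xi_0-F_l(\xi)\}$, we obtain for $\xi_p=0$

$$F_l(\xi-\xi^*)\ge(1-\tanh^2\vartheta)F_l(\xi^*).$$

This proves b). □

**Example 3.1.** Let $l=3$, $\gamma_2^2=\gamma_3^2=\frac34$ and $m=(2,1)$. Take $p=2$ and one cell of level 3. Then

$$F_3=\xi_0^2+2\xi_1^2+\xi_2^2-\tfrac38(\xi_0+\xi_1)^2-\tfrac38(\xi_1+\xi_2)^2-\tfrac3{20}(\xi_0+\xi_2)^2.$$

Elimination of $\xi_1$ leaves $\frac1{80}(29\xi_0^2-42\xi_0\xi_2+29\xi_2^2)$, so the least relative error with $\xi_2=0$ is $\frac{21}{29}$. Lemma 2.1 gives $\alpha_3=\frac4{25}$ and the upper bound $(1-\alpha_3)/(1+\alpha_3)=\frac{21}{29}$.

### From Networks to Hierarchies

The *hierarchical coordinates* $(w_1,\dots,w_k)$ of $v\in\mathbf R^{n_k}$ are

$$w_1=v|_{N_1},\qquad w_j=v|_{N_j\setminus N_{j-1}}-J_{12}^{(j)}\,v|_{N_{j-1}}\quad(2\le j\le k).$$

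By (2.1), in these coordinates the matrices $A^{(k)}$ become the leading $k\times k$ block submatrices $H^{(k)}$ of a single matrix $H$. Its diagonal blocks are $A^{(1)},A_{11}^{(2)},\dots,A_{11}^{(l)}$. Conversely, every symmetric positive definite $H$ defines matrices satisfying (2.1). The change of coordinates is known to the method, so we work with $H$ from now on.

Given a network, choose orthonormal vectors $e_0,\dots,e_p\in\mathbf R^{n_1}$. For each $k$, choose orthonormal vectors $y_I\in\mathbf R^{n_k-n_{k-1}}$ indexed by the cells of level $k$. Put $\hat e_0=e_0$, $\hat e_p=e_p$, and $\hat e_i=e_i/\sqrt2$ for $0<i<p$. Define

$$C_k=\sum_{I=[a,b]\text{ of level }k}c(I)\,(\hat e_a+\hat e_b)\,y_I^\top,\qquad H=\begin{bmatrix}I&C_2&\cdots&C_l\\C_2^\top&I&&\\\vdots&&\ddots&\\C_l^\top&&&I\end{bmatrix}, \tag{3.6}$$

where the blank blocks are zero. As right-hand side we take $(e_0,0,\dots,0)$.

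**Lemma 3.2.** *These data define a problem. If the network has at most $m_k$ cells of level $k$ for each $k$, then every vector whose restriction to $N_1$ is orthogonal to $e_p$ has error at least $1/\cosh\Theta(m)$.*

*Proof.* Let $B_k=I-\sum_{j=2}^kC_jC_j^\top$ and $\xi_i=\hat e_i^\top w_1$. Let $w_1^\perp$ be the component of $w_1$ orthogonal to all $e_i$. By (3.4),

$$w_1^\top B_kw_1=F_k(\xi)+|w_1^\perp|^2,\qquad w^\top H^{(k)}w=w_1^\top B_kw_1+\sum_{j=2}^k|w_j+C_j^\top w_1|^2. \tag{3.7}$$

Lemma 3.1a shows that $H$ is positive definite and that $C_kC_k^\top\le\gamma_k^2B_{k-1}$. Hence

$$|w_k^\top C_k^\top w_1|\le\gamma_k|w_k|\,(w_1^\top B_{k-1}w_1)^{1/2}\le\gamma_k|w_k|\,\|(w_1,\dots,w_{k-1})\|_{H^{(k-1)}},$$

which is (2.2).

The right-hand side represents the functional $\xi_0$. By (3.7), the solution therefore has $\xi=\xi^*$, $w_1^\perp=0$ and $w_j=-C_j^\top w_1$, and its squared energy norm is $F_l(\xi^*)$. The squared energy distance of any other vector from it is at least $F_l(\xi-\xi^*)$. Now apply Lemma 3.1b. □

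### Building the Network While the Method Runs

We assume from now on that

$$n_1\ge2q+1,\qquad n_k-n_{k-1}\ge2q\quad(k=2,\dots,l). \tag{3.8}$$

Consider a method which makes fewer than $q$ products on every problem. We fix a unit vector $e_0$, give the method the right-hand side $(e_0,0,\dots,0)$, and answer its calls as follows. Every free call is answered as for the identity matrix.

To answer the products we maintain integers $p_2\ge\dots\ge p_l\ge0$, cells of level $j$ which fill $[0,p_j]$, the corresponding vectors $e_0,\dots,e_{p_2}$ and $y_I$, and subspaces $Z_2\supset\dots\supset Z_l$ of $\mathbf R^{n_1}$. Initially $p_j=0$ and $Z_j=\{0\}$.

Suppose that a product on level $k$ with argument $(w_1,\dots,w_k)$ is called. For $j=2,\dots,k$ in turn, do nothing if $w_1\in Z_j$. Otherwise adjoin $w_1$ to $Z_j$ and then proceed as follows.

- If $j=2$, choose a unit vector $e_{p_2+1}$ orthogonal to $Z_2$ and to $e_0,\dots,e_{p_2}$. Create the cell $[p_2,p_2+1]$ and increase $p_2$ by one.
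- If $j>2$ and $p_j<p_{j-1}$, create the cell $[p_j,p_{j-1}]$ of level $j$ and set $p_j=p_{j-1}$.

For each new cell $I$ of level $j$, choose a unit vector $y_I$ orthogonal to the earlier $y_{I'}$ of this level and to the $j$-th components of all requests made so far. Then answer the call by (3.6), using the existing cells and $\hat e_i=e_i/\sqrt2$ for all $i>0$.

We call this process the *run*, and number its requests $t=1,2,\dots$. Let $d_k(t)$ be the dimension of the span of the components $w_1$ of those among the first $t$ requests which are on levels $\ge k$, with $d_k(0)=0$.

**Lemma 3.3.** *The run ends with a returned vector, which is request number $\bar t\le q$. For each $t\le\bar t$ there is a problem $\Pi_t$ of the form* (3.6) *with the following properties.*

a) *On $\Pi_t$ the first $t$ requests of the method are those of the run.*

b) *Its network has at most $d_k(t-1)+1$ cells of level $k$.*

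c) *Its last vector $e_p$ is orthogonal to the components $w_1$ of the first $t$ requests.*

*Proof.* Throughout the run,

$$e_i\perp Z_j\qquad\text{for }p_j\le i\le p_2. \tag{3.9}$$

Indeed, each new $e_i$ is orthogonal to $Z_2$, which contains every $Z_j$. When $Z_j$, $j>2$, has been enlarged, we have $p_j=p_{j-1}$ and $Z_j\subset Z_{j-1}$, so (3.9) for $j$ follows from (3.9) for $j-1$.

Suppose that $t-1$ products have been answered and that request $t\le q$ is made. To obtain $\Pi_t$, we complete the network instead of treating this request as above. Let $p=p_2+1$. Choose a unit vector $e_p$ orthogonal to $e_0,\dots,e_{p_2}$ and to the components $w_1$ of all $t$ requests. On every level $j$ add the cell $[p_j,p]$, with its vector $y_I$ chosen as before.

Each $e_i$ is subject to at most $2q$ orthogonality conditions and each $y_I$ to at most $2q-1$. By (3.8), all the choices are therefore possible. The cells are nested, because $p_j$ is zero or an earlier value of $p_{j-1}$. Before the completion, a cell of level $j$ was created only when $\dim Z_j$ increased. This proves b) and c).

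For a), we must show that the answers already given are the true ones for $\Pi_t$. This is clear for the free calls. Consider an earlier product on level $k$ with argument $(w_1,\dots,w_k)$. Its true value is determined by $w$ and by the vectors $C_jw_j$ and $C_j^\top w_1$, $2\le j\le k$. The cells which existed when it was answered contribute to these vectors the same terms as they did then.

A cell $I=[a,b]$ of level $j\le k$ which was created later contributes nothing. First, $y_I\perp w_j$ by construction. Second, $a$ and $b$ are not less than the value of $p_j$ at the time of the answer, when $w_1$ belonged to $Z_j$. Hence $e_a$ and $e_b$ are orthogonal to $w_1$, by (3.9) if they existed then, and by construction otherwise. Since the method is deterministic, a) follows.

Finally, if the first $q$ requests were all products, the method would make $q$ products on $\Pi_q$. This is excluded, so $\bar t\le q$. □

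We can now state the main result.

**Theorem 3.1.** *Let $m_2,\dots,m_l$ be positive integers, and let the dimensions satisfy* (3.8).

a) *For every method in $\mathcal M(m,q)$ there is a problem on which its error is at least $1/\cosh\Theta(m)$.*

b) *If $m_{k+1}$ divides $m_k$ for $2\le k<l$ and $q\ge3\sum_km_k$, then*

$$\varepsilon^*(m,q)=\frac1{\cosh\Theta(m)}.$$

*This value is attained by the Chebyshev cycle with $\nu_k=m_k/m_{k+1}$ and $\nu_l=m_l$.*

c) *If only $m_2\ge\dots\ge m_l$ and $q\ge3\sum_km_k$, then*

$$\frac1{\cosh\Theta(m)}\le\varepsilon^*(m,q)\le\frac1{\cosh(\Theta(m)/2)}.$$

*Proof.* a) Let $t$ be the first index for which $d_k(t)=m_k$ for some $k$, and let $t=\bar t$ if there is none. Each $d_k$ grows by at most one at a time, so $d_k(t-1)\le m_k-1$ for all $k$. The network of $\Pi_t$ thus has at most $m_k$ cells of level $k$. By Lemma 3.2, it remains to show that the vector $x$ returned on $\Pi_t$ satisfies $x|_{N_1}\perp e_p$.

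If $t=\bar t$, this follows from Lemma 3.3a and c. Otherwise $d_k(t)=m_k$ for some $k$. On $\Pi_t$ the method makes at most $m_k$ transfers to level $k$, and $N_1\subset N_{k-1}$. So the restrictions to $N_1$ of all its requests on levels $\ge k$ span a space of dimension at most $m_k$. This space is already spanned by those among the first $t$ requests. It is therefore orthogonal to $e_p$, and it contains $x|_{N_1}$.

b) Combine a) with Lemma 2.1 and (2.6).

c) Let $m_k'$ be the largest power of two not exceeding $m_k$. The Chebyshev cycle for $m'$ belongs to $\mathcal M(m,q)$, and $\Theta(m')\ge\Theta(m/2)=\Theta(m)/2$. □

The same networks settle the corresponding question for chains of preconditioners, the structure which underlies the recursive Laplacian solvers of Spielman and Teng [14].

**Theorem 3.2.** *Consider all sequences $B_1,\dots,B_l$ of symmetric positive definite matrices of order $n\ge2m_2+1$ with $s_k^2B_{k-1}\le B_k\le B_{k-1}$. Consider deterministic algorithms for $B_lx=f$ which access the matrices only through solves with $B_1$ and through products. Suppose that, for each $k\ge2$, they make at most $m_k-1$ products with $B_k,\dots,B_l$ together.*

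*Then the worst-case relative error in the $B_l$-norm is at least $1/\cosh\Theta(m)$. If $m_{k+1}$ divides $m_k$ for $2\le k<l$, the recursively preconditioned Chebyshev iteration attains this bound.*

*Proof.* Use the matrices $B_k$ from the proof of Lemma 3.2, with $f=e_0$ and $q=m_2$. They satisfy the hypothesis by Lemma 3.1a. Carry out the run as before, answering a product $B_kw_1$ from the existing cells; the vectors $y_I$ are not needed. By the proof of Lemma 3.3, later cells do not change this answer. Completion at $t=\bar t$ gives at most $m_k$ cells of level $k$ and a returned vector orthogonal to $e_p$. The lower bound follows from Lemma 3.1b and (3.7).

For the upper bound, repeat the proof of Lemma 2.1 with $A^{(k)}=S^{(k)}=B_k$ and $M^{(k)}=\tilde A^{(k-1)}$. With $m_{l+1}=1$, the iteration makes $m_k-m_{k+1}$ products with $B_k$, and hence $m_k-1$ with $B_k,\dots,B_l$. □

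## 4 Applications and Conclusions

We first put $\Theta(m)$ into a more transparent form. Let

$$K_k=\prod_{j=k}^l(1-\gamma_j^2)^{-1},\qquad K_{l+1}=1.$$

**Lemma 4.1.** *For all positive $m_2,\dots,m_l$,*

$$\frac16\sum_{k=2}^l\frac{\gamma_k^2K_k}{m_k^2}\ \le\ \frac1{\Theta(m)^2}\ \le\ \frac14\sum_{k=2}^l\frac{K_k}{m_k^2}. \tag{4.1}$$

*Proof.* The function $h(x)=\coth^2x-x^{-2}$ increases from $\frac23$ to $1$ on $(0,\infty)$. Indeed, $h'\ge0$ is equivalent to $\sinh x\,(\cosh x)^{-1/3}\ge x$. The left side has derivative $\frac23(\cosh x)^{2/3}+\frac13(\cosh x)^{-4/3}\ge1$.

Let $\kappa=s_k^{-2}$, $a=\Theta_{k-1}/(2m_k)$ and $b=\Theta_k/(2m_k)$. Then $b\le a$ and $\coth^2b=\kappa\coth^2a$. With $h(\infty)=1$ it follows that

$$b^{-2}-\kappa a^{-2}=\kappa h(a)-h(b)\in\big[\tfrac23\gamma_k^2\kappa,\ \kappa\big].$$

Multiply by $K_{k+1}/(4m_k^2)$. The left side becomes $K_{k+1}\Theta_k^{-2}-K_k\Theta_{k-1}^{-2}$, and summation over $k$ gives (4.1). □

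Suppose that the $\gamma_k$ are bounded away from zero. By Theorem 3.1, a nonincreasing sequence $m_k$ then allows, in sufficiently high dimension, an error bounded away from one independently of $l$ if and only if $\sum_kK_k/m_k^2$ stays bounded. It is not enough that each term is bounded.

**Example 4.1.** Let $\gamma_k=\gamma$, so that $g_k=g$, and let $m_k=r\nu^{l-k}$ with integers $r,\nu\ge1$. The numbers $\theta_k$ decrease to the largest solution $\theta$ of $\theta=g(\nu\theta)$. By concavity, $\theta>0$ if and only if $\nu^2(1-\gamma^2)>1$. In this case $\rho=e^{-\nu\theta}$ satisfies

$$\frac{1+\rho}{1-\rho}\cdot\frac{1-\rho^{1/\nu}}{1+\rho^{1/\nu}}=(1-\gamma^2)^{1/2},$$

which is the equation for the reduction rate in [1, Theorem 3.1c]. By Theorem 3.1, the best error that can be guaranteed for all $l$ and all dimensions is $1/\cosh r\theta$. So this rate, taken per $\nu$ transfers to the finest level, cannot be improved by any method. For $\gamma^2=\frac12$ and $\nu=2$ it is $\rho\approx0.047$.

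The value $\gamma^2=\frac34$ is the supremum for linear elements on uniformly refined triangles [9]. With this value and $\nu=2$, (4.1) reads

$$\frac{r^2}{l-1}\le\Theta(m)^2\le\frac{2r^2}{l-1}.$$

Every method with the transfer counts of $r$ $W$-cycles thus needs $r$ of order $\sqrt l$ in the worst case.

### The Least Work

We now remove both the prescribed numbers $m_k$ and the assumption (3.8). Each request on level $k$ is charged $n_k$, and nothing else is charged. Let $W(\varepsilon)$ be the least worst-case charge of a method whose error is at most $\varepsilon$ on every problem with the given dimensions and constants. Put

$$L=\operatorname{arcosh}(1/\varepsilon),\qquad\gamma_*=\min_k\gamma_k,\qquad\Lambda_j=\sum_{k=j+1}^l(n_k^2K_k)^{1/3}\quad(1\le j<l).$$

**Theorem 4.1.** *Let $n_k\ge2n_{k-1}$ for all $k$, and let $0<\varepsilon\le\frac12$.*

a) *We have $W(\varepsilon)\le3L\Lambda_1^{3/2}$, and $W(\varepsilon)\le n_j^2+3L\Lambda_j^{3/2}$ for every $j<l$.*

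b) *If $j<l$ and $n_j^2\ge2W(\varepsilon)$, then*

$$W(\varepsilon)\ge\frac{\gamma_*}{2\sqrt6}\,L\Lambda_j^{3/2}.$$

c) *Let $\gamma_k=\gamma$ and $C^{-1}\sigma^k\le n_k\le C\sigma^k$, with fixed $\gamma$, $C$ and $\sigma\ge2$. Define $\beta$ by $(1-\gamma^2)^{-1/2}=\sigma^\beta$. Then, for fixed $\varepsilon$ and $l\to\infty$, up to positive constant factors,*

$$W(\varepsilon)\asymp\begin{cases}N,&\beta<1,\\N\log^{3/2}N,&\beta=1,\\N^{2\beta/(\beta+1)},&\beta>1.\end{cases}$$

*Proof.* a) Let $\lambda=\frac12L\Lambda_1^{1/2}$ and $x_k=\lambda(K_k/n_k)^{1/3}$. The $x_k$ decrease with $k$, and $x_l\ge L/2>\frac12$. Let $m_k$ be the least of $1,2,4,\dots$ which is not below $x_k$. Then $m_k\le2x_k$, and $m_{k+1}$ divides $m_k$. Moreover,

$$\sum_kK_k/m_k^2\le\Lambda_1/\lambda^2=4/L^2,$$

so $\Theta(m)\ge L$ by (4.1). The Chebyshev cycle therefore has error at most $\varepsilon$. It makes at most $3m_k$ requests on level $k$, so its charge is at most $3\sum_kn_km_k\le6\lambda\Lambda_1=3L\Lambda_1^{3/2}$.

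For the second bound, determine $A^{(j)}$ by $n_j$ multiplications and use it as the coarsest matrix.

b) Take a method with error at most $\varepsilon$ and charge at most $W=W(\varepsilon)$. It makes fewer than $q=\lfloor W/n_{j+1}\rfloor$ products on levels above $j$, and $1\le q\le n_j/4$. Hence $n_j\ge2q+1$, and $n_k-n_{k-1}\ge2q$ for $k>j$.

We may thus carry out the construction of Section 3 with $j$ as the coarsest level, that is, with $(w_1,\dots,w_j)$ in the role of $w_1$. Then $H^{(j)}=I$, so (2.2) holds trivially for $k\le j$, and products on these levels are answered like free calls.

Let $r_k$ be the number of requests on levels $\ge k$ made on $\Pi_{\bar t}$, for $k>j$. By Lemma 3.3b there are at most $r_k$ cells of level $k$. Lemmas 3.2, 3.3c and 4.1, applied to the levels $j,\dots,l$, give

$$\sum_{k>j}\gamma_k^2K_k/r_k^2\le6/L^2.$$

The charge on this problem is at least $\sum_{k>j}(n_k-n_{k-1})r_k\ge\frac12\sum_{k>j}n_kr_k$. By Hölder's inequality,

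$$\gamma_*^{2/3}\Lambda_j\le\sum_{k>j}(n_kr_k)^{2/3}\Big(\frac{\gamma_k^2K_k}{r_k^2}\Big)^{1/3}\le(2W)^{2/3}\Big(\frac6{L^2}\Big)^{1/3},$$

which proves b).

c) Here

$$\Lambda_j\asymp N^{2/3}\sum_{i=0}^{l-j-1}\sigma^{2(\beta-1)i/3}.$$

For $\beta<1$, use a) and the trivial bound $W\ge N$.

For $\beta=1$ we have $\Lambda_j^{3/2}\asymp N(l-j)^{3/2}$. Part a) gives the upper bound. It also shows that b) applies with $j=\lceil3l/4\rceil$ when $l$ is large, and this gives the lower bound.

For $\beta>1$ we have $\Lambda_j^{3/2}\asymp n_j(N/n_j)^\beta$. Part a) with $n_j\asymp N^{\beta/(\beta+1)}$ gives the upper bound. After increasing $j$ by a fixed number we have $n_j^2\ge2W$, and b) gives the lower bound. □

For $\beta\le1$ the upper bounds also hold for the arithmetic work, provided that products and solves on level $k$ cost $O(n_k)$ operations. For $\beta>1$ the upper bound leaves the factorization of $A^{(j)}$ uncharged. The lower bounds hold in every case even though all solves are free.

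For the growth factor $\sigma=4$ of uniform refinement in the plane, work $O(N)$ can thus be guaranteed from the C.-B.-S. constant alone exactly when $\gamma^2<\frac{15}{16}$. For $\sigma=8$ the condition is $\gamma^2<\frac{63}{64}$. The gain over the bound $\frac89$ of [1] comes from letting the degree vary with the level, an idea found already in [15]. Theorem 4.1 shows that nothing further can be gained in this class of methods.

In conclusion, a deterministic black-box method can have a better worst-case guarantee than the Chebyshev cycle with the same transfer counts only by using more about the matrices than (2.1) and (2.2). Examples of such information are small dimensions, a favourable distribution of eigenvalues, or interpolation estimates across several levels.

Two questions remain open. For nonincreasing $m_k$ without the divisibility condition, we have determined $\operatorname{arcosh}(1/\varepsilon^*)$ only within a factor of two. Also, our networks are built in response to the order in which the levels are visited, so the proof does not apply to methods which choose this order at random.
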